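\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eup}{\hat{\epsilon}}
\newcommand{\elow}{\check{\epsilon}}
\newcommand{\earea}{\bar{\epsilon}}
\newcommand{\ec}{\epsilon^{\rm c}}
\newcommand{\eopt}{\epsilon^{\rm opt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Threshold Bounds and the Failure of Threshold Saturation
for Randomly Coupled Counter Braids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counter braids (CBs) are sparse-graph counter arrays for measuring flow sizes. Rosnes and Graell i Amat proved that the area and potential thresholds of single-layer CBs coincide, and observed numerically that spatial coupling does not raise the belief propagation (BP) threshold to this value. In this work, we prove that the gap is positive for every left-degree $k\geq3$ and every number $\beta\leq1$ of counters per flow. The result covers all random couplings with vanishing overhead, i.e., couplings in which edges choose positions independently according to an arbitrary matrix and no position is loaded more heavily than in the uncoupled ensemble. We replace the usual area balance by a pair of balances. These give an explicit upper bound for all such couplings, which is strictly below the area threshold, and an explicit lower bound for the standard coupled chain with a wide window. As $k\to\infty$ and $\beta\to0$, at any relative speed, the standard chain attains the upper bound up to a factor $1-o(1)$, whereas the area threshold is too large by an unbounded factor.
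\end{abstract}

\section{Introduction}

Counter braids (CBs), due to Lu \emph{et al.} \cite{lu07,lu08,lu08b}, store the sizes of many network flows in a smaller number of shared counters. Flows and counters are linked by a sparse bipartite graph, and the sizes are recovered by a message passing algorithm, here called belief propagation (BP), which alternates between upper and lower bounds. Its threshold is the largest fraction $\epsilon$ of flows of nonminimal size that it can handle.

Spatially-coupled CBs (SC-CBs) were proposed in \cite{ros14}. For many coupled systems, the BP threshold saturates to the area or potential threshold of the uncoupled system \cite{kud11,yed14,kud15}. Rosnes and Graell i Amat \cite[Th.~1]{ros15} proved that these two thresholds have a common value $\earea$ for single-layer CBs. In the extended version \cite{ros18}, they also proved that $\earea$ bounds the Maxwell decoding threshold from above. Their computations, however, placed the BP threshold of SC-CBs below $\earea$. The coupled recursion has four spatial averages per round and falls outside the theory of \cite{yed14,kud15}, so the gap remained a numerical observation. Whether a different coupling could close it was posed as an open question in \cite{ros15}.

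In this paper, we study single-layer CBs with left-degree $k\geq3$ and $\beta\leq1$ counters per flow by density evolution (DE). We define two explicit thresholds $\elow$ and $\eup$ of the uncoupled system and prove that
\begin{equation}\label{eq:main}
\elow\leq\ec\leq\eopt\leq\eup<\earea .
\end{equation}
Here, $\ec$ is the limiting BP threshold of the standard chain, and $\eopt$ is the best threshold over all coupling matrices with vanishing overhead (Definition~\ref{def:coupling}). Thus, the gap is always present, and no choice of coupling matrix closes it. We then show that, for $\beta<1$,
\begin{equation}\label{eq:tight}
\e^{-34\delta}\,\eup\leq\ec\leq\eup\leq6\delta\,\earea,
\qquad \delta\triangleq\frac1k+\frac1{\ln(1/\beta)} .
\end{equation}
For large degrees and strong compression, the coupled threshold is therefore asymptotic to $\eup$ and is a vanishing fraction of $\earea$. Ensembles in which the edges of a flow have dependent positions, such as protographs, are not covered.

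Several of our tools are borrowed. Summing DE increments to obtain an area balance, and the use of a one-sided fixed-point, come from \cite{kud11,yed14,kud15}. Restarting the coupled recursion at an uncoupled fixed-point appears in the converse of \cite{kum14}. The new step is to keep two balances, one for each parity of the iteration, and to link them by an inequality that holds along every monotone path.

\section{Counter Braids}\label{sec:cb}

In a single-layer CB, each flow is attached to $k$ randomly chosen counters, and each counter holds the sum of the sizes of its flows. We assume that counters do not overflow. With $\beta$ counters per flow, the counter degrees are asymptotically Poisson with mean $\gamma=k/\beta$. Flow sizes are independent and at least $f_{\min}$, and they exceed $f_{\min}$ with probability $\epsilon\in[0,1]$.

The BP decoder \cite{lu08} starts with all flow messages equal to $f_{\min}$. A counter sends to a flow its value minus the messages from its other flows, or $f_{\min}$ if that is larger. A flow sends to a counter the minimum of the messages from its other counters in odd iterations, and their maximum in even iterations.

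Throughout the paper,
\[
k\geq3,\qquad n\triangleq k-1,\qquad 0<\beta\leq1,\qquad
\varphi(X)\triangleq1-\e^{-X}.
\]
Two iterations map the error probability $x$ of a flow message to $\epsilon\, g(x)^n$, where $g(x)=\varphi(\gamma\varphi(\gamma x)^n)$ \cite{lu08,ros15}. As in \cite{ros15}, all thresholds are defined through DE.

For $X>0$, let $V_X$ be a random variable with density $X\e^{-Xv}/\varphi(X)$ on $[0,1]$. It is stochastically decreasing in $X$. We will use the functions
\[
h(X)\triangleq\Ex V_X=\frac1X-\frac1{\e^X-1},\qquad
\chi(X)\triangleq\int_0^1\varphi(Xv)\diff v=1-\frac{\varphi(X)}X=\varphi(X)(1-h(X)).
\]
The function $h$ decreases strictly from $1/2$ to $0$, and $\chi$ increases strictly from $0$ to $1$. Direct calculation gives
\begin{equation}\label{eq:id}
\int_0^X z\diff\varphi(z)=X\varphi(X)h(X),\qquad
\frac{\diff\ln\chi(X)}{\diff\ln X}=\frac{h(X)}{1-h(X)} .
\end{equation}
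The inequalities $\e^X\geq1+X+X^2/2$ and $(2+X)\e^{-X}\geq2-X$ give
\begin{equation}\label{eq:elem}
\frac1{X+2}\leq h(X)<\frac1X,\qquad \chi(X)\geq\frac X{X+2}.
\end{equation}

\section{Asymptotic Analysis of Single-Layer Counter Braids}\label{sec:single}

\subsection{Fixed-Points and the Area Threshold}

We parametrize the nonzero fixed-points of DE by $X=\gamma x$. For $X>0$, let
\[
Y(X)\triangleq\gamma\varphi(X)^n,\qquad
\epsilon(X)\triangleq\frac{X}{\gamma\,\varphi(Y(X))^n},
\]
so that $X/\gamma$ is a fixed-point exactly when $\epsilon=\epsilon(X)$. Since $n\geq2$, we have $\epsilon(X)\to\infty$ both as $X\to0$ and as $X\to\infty$. With $Y=Y(X)$,
\begin{equation}\label{eq:XY}
X\varphi(X)^n=\epsilon(X)\,Y\varphi(Y)^n ,
\end{equation}
so $\epsilon(X)-1$ has the sign of $X-Y$.

The potential function and potential threshold of \cite{yed14,ros15} are
\[
U(x;\epsilon)=\int_0^x z\diff g(z)-\frac\epsilon k\,g(x)^k,\qquad
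\earea=\sup\{\epsilon\in[0,1]\mid U(x;\epsilon)>0\text{ for all }x\in(0,1]\}.
\]
By \cite[Th.~1]{ros15}, $\earea$ is also the area threshold, here truncated at $1$. We use only the definition just given. Removing the truncation can only increase $\earea$.

At a fixed-point, the substitution $\gamma\varphi(\gamma z)^n=Yv$ gives
\begin{equation}\label{eq:UK}
\gamma\,U\big(X/\gamma;\epsilon(X)\big)=\varphi(Y)\Big(K(X,Y)-\frac Xk\Big),\qquad
K(X,Y)\triangleq\Ex\Big[-\ln\big(1-\varphi(X)V_Y^{1/n}\big)\Big].
\end{equation}
Indeed, $K(X,Y(X))$ is the mean of $\gamma z$ under the measure $\diff g(z)$, restricted to $[0,X/\gamma]$ and normalized. In particular, it is increasing in $X$.

\subsection{Upper and Lower Thresholds}

Define
\[
\Delta(X,Y)\triangleq k\,h(Y)-\Big(\frac kn\big(1-h(X)\big)\Big)^{n},\qquad
\Lambda(X,Y)\triangleq Xh(X)-\frac Yk+\ln\frac{k\,\varphi(X)}{X(1+n\e^{-Y})}.
\]
The function $\Delta$ is strictly decreasing in each argument.

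\begin{definition}[Upper and Lower Thresholds]\label{def:thr}
Let $\hat X$ be the zero of $\Delta(X,Y(X))$, and let $\hat Y=Y(\hat X)$. Then,
\[
\eup\triangleq\min_{X\geq\hat X}\epsilon(X),\qquad
\elow\triangleq\inf\{\epsilon(X)\mid X>0,\ \Lambda(X,Y(X))\leq0\}.
\]
\end{definition}

\begin{lemma}\label{lem:basic}
Let $X_0$ solve $h(X_0)=1/k$. The zero $\hat X$ exists and is unique, and
\[
n<X_0<k,\qquad \hat X<X_0<\hat Y,\qquad \eup<1,\qquad \chi(\hat X)^n<\beta .
\]
\end{lemma}

\begin{IEEEproof}
We have $h(k)<1/k<h(n)$, the latter because $\e^n-1>nk$ for $n\geq2$. Hence $n<X_0<k$, and
\[
\frac{X_0}k=1-\frac{X_0}{\e^{X_0}-1}<1-n\e^{-X_0}\leq\varphi(X_0)^n .
\]
Since $\gamma\geq k$, this gives $Y(X_0)>X_0$. Thus $\Delta(X_0,Y(X_0))<0$, and $\epsilon(X_0)<1$ by (\ref{eq:XY}).

The function $\Delta(X,Y(X))$ is strictly decreasing and tends to $k/2-(k/(2n))^n>0$ as $X\to0$. It therefore has a unique zero $\hat X<X_0$, and $\eup\leq\epsilon(X_0)<1$. From $h(\hat X)>1/k$ and $\Delta(\hat X,\hat Y)=0$ we get $kh(\hat Y)<1$, i.e., $\hat Y>X_0$. Finally,
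\[
\chi(\hat X)^n=\frac{\hat Y}\gamma\,\big(1-h(\hat X)\big)^n
=\beta\Big(\frac nk\Big)^n\hat Yh(\hat Y)<\beta .
\]
\end{IEEEproof}

\subsection{Comparison With the Area Threshold}

We will show that the potential is still positive at $\hat X$. For $j\geq1$, let
\[
\nu_j(Y)\triangleq\Ex\big[(V_Y/h(Y))^{j/n}\big],\qquad \nu_j(\infty)\triangleq\Gamma(1+j/n).
\]
Repeated integration by parts gives, with $r=j/n$,
\begin{equation}\label{eq:series}
\nu_j(Y)=\frac{h(Y)^{-r}}{\e^Y-1}\sum_{i\geq1}\frac{Y^i}{(r+1)\cdots(r+i)} .
\end{equation}

\begin{lemma}\label{lem:mom}
On $(0,\infty]$, the function $\nu_j$ is nonincreasing for $j\leq n$ and nondecreasing for $j\geq n$. Moreover, $\nu_j(Y)\geq0.8856$ for all $j$ and $Y$.
\end{lemma}

\begin{IEEEproof}
We use the cut argument of Karlin and Novikoff \cite{kar63}. The variable $V_Y/h(Y)$ has mean one and density $p_Y(v)\propto\e^{-Yh(Y)v}$ on $[0,1/h(Y)]$. Both $Yh(Y)$ and $1/h(Y)$ increase with $Y$, and $p_\infty(v)=\e^{-v}$.

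For $Y<Y'$, the ratio $p_{Y'}/p_Y$ is decreasing on the support of $p_Y$, so $\{p_{Y'}<p_Y\}$ is an interval. Let $\psi$ be convex, and let $\psi_0$ be the affine function that agrees with it at the ends of this interval. Then $(\psi-\psi_0)(p_{Y'}-p_Y)\geq0$ everywhere, while $\int\psi_0\,(p_{Y'}-p_Y)=0$. Hence $\int\psi\,p_{Y'}\geq\int\psi\,p_Y$. Taking $\psi(v)=\pm v^{j/n}$ proves the monotonicity.

For $j\leq n$, it follows that $\nu_j\geq\min_{[1,2]}\Gamma>0.8856$. For $j\geq n$, Jensen's inequality gives $\nu_j\geq1$.
\end{IEEEproof}

\begin{lemma}\label{lem:pos}
We have $k\,K(\hat X,\hat Y)>\hat X$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma=(k/n)k^{-1/n}$. Then $\sigma>3^{-1/2}$, and $\sigma<1$ because $(k/n)^n<\e<k$. The equation $\Delta(\hat X,\hat Y)=0$ reads $\varphi(\hat X)h(\hat Y)^{1/n}=\sigma\chi(\hat X)$. Expanding the logarithm in (\ref{eq:UK}) and using Lemma~\ref{lem:mom}, we obtain
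\begin{equation}\label{eq:Klow}
K(\hat X,\hat Y)=\sum_{j\geq1}\frac{\nu_j(\hat Y)}j\big(\sigma\chi(\hat X)\big)^j
\geq-0.8856\,\ln\big(1-\sigma\chi(\hat X)\big).
\end{equation}

\emph{Step 1.} The function $1-\sigma\chi(X)=1-\sigma+\sigma\int_0^1\e^{-Xv}\diff v$ is log-convex. Hence
\[
G(X)\triangleq-0.8856\,k\ln(1-\sigma\chi(X))-X
\]
is concave, with $G(0^+)=0$. It thus suffices to find $X_1\geq\hat X$ with $G(X_1)>0$.

For $k\geq6$, take $X_1=k$. Then $\sigma\chi(k)\geq k^{-1/n}\geq6^{-1/5}$, and $-0.8856\ln(1-6^{-1/5})>1.06$, so $G(k)>0$. For $k=5$, take $X_1=4.81$, for which $h(X_1)<0.1997$ and $G(X_1)>0.013$. In both cases $\hat X<X_0<X_1$.

For $k=4$ we have $G(3)>0.02$, and for $k=3$ we have $G(1)>0.019$. The remaining cases are $k=4$ with $\hat X>3$, and $k=3$ with $\hat X>1$.

\emph{Step 2.} In these cases, $(\hat X,\hat Y)$ lies in one of the boxes $[X_-,X_+]\times[Y_-,Y_+]$ of Table~\ref{tab:box}. For $k=4$, this follows from Lemma~\ref{lem:basic} and $h(3.6)<1/4<h(3.5)$.

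For $k=3$, we have $\Delta(X,Y)/3=h(Y)-\frac34(1-h(X))^2$. The subtracted term is $0.3260$ at $X=2.04$ and $0.2888$ at $X=1.5$, while $h(2.25)=0.3266$, $h(2.27)=0.3253$, and $h(3)=0.2809$, all to four decimals. Since $Y(2.04)\geq3\varphi(2.04)^2>2.27$ and $\Delta(2.04,2.27)<0$, we have $\hat X<2.04$. Then $\Delta(2.04,2.25)>0$ gives $\hat Y>2.25$. If $\hat X\geq1.5$, then $\Delta(1.5,3)<0$ gives $\hat Y<3$.

\begin{table}[t]
\centering
\caption{The three boxes in the proof of Lemma~\ref{lem:pos}. Computed values are rounded to three decimals.}
\label{tab:box}
\begin{tabular}{c|cc|cc|cc|cc|c}
\hline
$k$&$X_-$&$X_+$&$Y_-$&$Y_+$&$k\Pi(z_+)$&$z_+\Pi'(z_+)/\Pi(z_+)$&$C$&$\theta$&$B(X_-)$\\
\hline
3&1&1.5&2.25&$\infty$&1.534&1.482&1.53&1.49&1.023\\
3&1.5&2.04&2.25&3&2.053&1.772&2.05&1.78&1.505\\
4&3&3.6&3.5&$\infty$&3.669&2.104&3.66&2.11&3.185\\
\hline
\end{tabular}
\end{table}

\emph{Step 3.} For each box, let $z_+=\sigma\chi(X_+)$ and
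\[
\Pi(z)=\sum_{j=1}^{n-1}\frac{\nu_j(Y_+)}jz^j+\sum_{j=n}^{20}\frac{\nu_j(Y_-)}jz^j .
\]
By Lemma~\ref{lem:mom} and (\ref{eq:Klow}), $K(\hat X,\hat Y)\geq\Pi(\sigma\chi(\hat X))$. Table~\ref{tab:box} lists constants $C\leq k\Pi(z_+)$ and $\theta\geq z_+\Pi'(z_+)/\Pi(z_+)$, obtained from (\ref{eq:series}). Since $\Pi$ has positive coefficients, $z\Pi'(z)/\Pi(z)$ is nondecreasing, so $\Pi(z)\geq\Pi(z_+)(z/z_+)^\theta$ for $z\leq z_+$. Therefore,
\[
k\,K(\hat X,\hat Y)\geq B(\hat X),\qquad B(X)\triangleq C\big(\chi(X)/\chi(X_+)\big)^\theta .
\]
By (\ref{eq:id}), $\ln(B(X)/X)$ is concave in $\ln X$. The table shows that $B(X_-)>X_-$ and $B(X_+)=C>X_+$. Hence $B(\hat X)>\hat X$.
\end{IEEEproof}

\begin{theorem}\label{th:gap}
For every $k\geq3$ and $0<\beta\leq1$, we have $\eup<\earea$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:basic}, we may assume that $\earea<1$. Then $\earea$ is the infimum of $k\,g(x)^{-k}\int_0^xz\diff g(z)$ over $(0,1]$. As $x\to0$, $g(x)$ is of order $x^n$ and this ratio diverges, so the infimum is attained at some $x^*$. Thus $U(\cdot\,;\earea)$ is nonnegative and vanishes at $x^*$. Its derivative
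\begin{equation}\label{eq:dU}
U'(x;\earea)=g'(x)\big(x-\earea\,g(x)^n\big)
\end{equation}
is positive at $x=1$. Hence $x^*<1$, and the derivative vanishes at $x^*$. By (\ref{eq:UK}), $X^*=\gamma x^*$ satisfies
\begin{equation}\label{eq:Xstar}
\epsilon(X^*)=\earea,\qquad k\,K(X^*,Y(X^*))=X^* .
\end{equation}

For $t\in[0,1]$, the function $-\ln(1-t+t\e^{-X})$ is concave in $X$ and vanishes at $0$. So $K(X,Y)/X$ is nonincreasing in $X$. It is also nonincreasing in $Y$, since $V_Y$ is stochastically decreasing. Lemma~\ref{lem:pos} and (\ref{eq:Xstar}) now give $X^*>\hat X$.

The function $U(\cdot\,;\earea)$ is analytic and nonconstant, so it is positive immediately to the left of $x^*$. Hence (\ref{eq:dU}) is negative at some $x\in(\hat X/\gamma,x^*)$. For this $x$, we have $\eup\leq\epsilon(\gamma x)<\earea$.
\end{IEEEproof}

\section{Spatially-Coupled Counter Braids}\label{sec:sc}

\subsection{Density Evolution Recursion}

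\begin{definition}[Coupling Matrix]\label{def:coupling}
A coupling matrix is a nonnegative $N\times M$ matrix $\bm A$ whose rows sum to $1$ and whose columns sum to at most $1$. Its overhead is $M/N-1$.
\end{definition}

The corresponding ensemble has $N$ flow positions with $\kappa$ flows each and $M$ counter positions with $\beta\kappa$ counters each, where $\kappa\to\infty$. Each of the $k$ edges of a flow at position $i$ independently picks position $c$ with probability $A_{i,c}$, and then a uniform counter at that position. There are $\beta M/N$ counters per flow, and the mean counter degree is at most $\gamma$ at every position.

The \emph{standard chain} with parameters $(N,w)$ has $M=N+w-1$ and $A_{i,c}=1/w$ for $0\leq c-i<w$. The definition also allows nonuniform, asymmetric, and position-dependent windows, as well as coupling in several dimensions.

Starting from $x_i^{(0)}=\epsilon$, one round of DE (two iterations) is
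\begin{equation}\label{eq:DE}
\begin{aligned}
X_c^{(\ell)}&=\gamma\sum_iA_{i,c}\,x_i^{(\ell)},\qquad&
a_i^{(\ell)}&=\sum_cA_{i,c}\,\varphi(X_c^{(\ell)}),\qquad&
u_i^{(\ell)}&=\big(a_i^{(\ell)}\big)^n,\\
Y_c^{(\ell)}&=\gamma\sum_iA_{i,c}\,u_i^{(\ell)},&
b_i^{(\ell)}&=\sum_cA_{i,c}\,\varphi(Y_c^{(\ell)}),&
x_i^{(\ell+1)}&=\epsilon\big(b_i^{(\ell)}\big)^n .
\end{aligned}
\end{equation}
Here, $x_i$ and $u_i$ are the error probabilities of the lower and upper bounds sent from position $i$. In the variables $X_c/\gamma$, this is the four-sum recursion of \cite{ros15}. All updates are monotone.

Decoding \emph{succeeds} if $x_i^{(\ell)}\to0$ for all $i$. Let $\ec_{\rm BP}(\bm A)$ be the supremum of the $\epsilon\in[0,1]$ for which it does, written $\ec_{\rm BP}(N,w)$ for the standard chain. We set
\[
\ec\triangleq\liminf_{w\to\infty}\,\inf_N\,\ec_{\rm BP}(N,w),\qquad
\eopt\triangleq\lim_{\eta\downarrow0}\ \sup\{\ec_{\rm BP}(\bm A)\mid M\leq(1+\eta)N\}.
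\]
Clearly, $\ec\leq\eopt$. Together with Theorem~\ref{th:gap}, the next two theorems prove (\ref{eq:main}).

\subsection{An Upper Bound for Every Coupling Matrix}

The following inequality links the two area balances.

\begin{lemma}\label{lem:path}
Let $(p_\ell)_{\ell\geq-1}$ and $(q_\ell)_{\ell\geq-1}$ be nonincreasing sequences that start at $1$ and tend to $0$. Let
\[
I=\sum_{\ell\geq0}q_{\ell-1}^n(p_{\ell-1}-p_\ell),\qquad
J=\sum_{\ell\geq0}p_\ell^n(q_{\ell-1}-q_\ell).
\]
Then $s^{n-1}I+J\geq s^{n-1}-\frac{n-1}ks^n$ for every $s\in(0,1]$.
\end{lemma}

\begin{IEEEproof}
Let $W$ be the symmetric function on $[0,1]^2$ given by
\[
W(p,v)=v^np-\frac{n-1}k\,v^k\qquad\text{for }v\leq p .
\]
In this region, $\partial_pW=v^n$ and $\partial_vW=v^n+nv^{n-1}(p-v)\leq p^n$, by convexity of the $n$-th power. The two derivatives agree on the diagonal. So $W$ is continuously differentiable, with $\partial_pW\leq v^n$ and $\partial_vW\leq p^n$ on the whole square. Changing first $p$ and then $v$ gives
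\[
W(p_{\ell-1},sq_{\ell-1})-W(p_\ell,sq_\ell)\leq
s^nq_{\ell-1}^n(p_{\ell-1}-p_\ell)+s\,p_\ell^n(q_{\ell-1}-q_\ell).
\]
Summing over $\ell$ yields $s^nI+sJ\geq W(1,s)=s^n-\frac{n-1}ks^{n+1}$.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
Let $k\geq3$, $0<\beta\leq1$, and $\eup<\epsilon\leq1$. There is an $\eta=\eta(k,\beta,\epsilon)>0$ such that decoding fails for every coupling matrix of overhead less than $\eta$. Hence $\eopt\leq\eup$.
\end{theorem}

\begin{IEEEproof}
By continuity, there is an $X>\hat X$ with $\epsilon(X)=\epsilon$. Let $Y=Y(X)$. Then $\Delta(X,Y)<0$, and $X\leq Y$ by (\ref{eq:XY}).

Suppose that decoding succeeds for $\bm A$. Restart (\ref{eq:DE}) from $x_i^{(0)}=X/\gamma=\epsilon\varphi(Y)^n\leq\epsilon$. By monotonicity, all variables still tend to $0$. Put
\[
X_c^{(-1)}=X,\qquad Y_c^{(-1)}=Y,\qquad a_i^{(-1)}=\varphi(X),\qquad b_i^{(-1)}=\varphi(Y).
\]
Since the rows sum to $1$, the equations for $a_i^{(\ell)}$, $b_i^{(\ell)}$, and $x_i^{(\ell+1)}$ also hold for $\ell=-1$. Since the columns sum to at most $1$, we have $X_c^{(0)}\leq X$ and $Y_c^{(0)}\leq Y$. By induction, $X_c^{(\ell)}$, $Y_c^{(\ell)}$, $a_i^{(\ell)}$, and $b_i^{(\ell)}$ are nonincreasing for $\ell\geq-1$.

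Exchanging the sums over $i$ and $c$ gives the two balances
\begin{align*}
\gamma\sum_i\sum_{\ell\geq0}x_i^{(\ell)}\big(a_i^{(\ell-1)}-a_i^{(\ell)}\big)
&=\sum_c\sum_{\ell\geq0}X_c^{(\ell)}\big(\varphi(X_c^{(\ell-1)})-\varphi(X_c^{(\ell)})\big)
\leq MX\varphi(X)h(X),\\
\gamma\sum_i\sum_{\ell\geq0}u_i^{(\ell)}\big(b_i^{(\ell-1)}-b_i^{(\ell)}\big)
&=\sum_c\sum_{\ell\geq0}Y_c^{(\ell)}\big(\varphi(Y_c^{(\ell-1)})-\varphi(Y_c^{(\ell)})\big)
\leq MY\varphi(Y)h(Y).
\end{align*}
The inequalities hold because, for each $c$, the sum over $\ell$ is a lower Riemann--Stieltjes sum for the integral in (\ref{eq:id}).

Let $I_i$ and $J_i$ be the sums of Lemma~\ref{lem:path} for $p_\ell=a_i^{(\ell)}/\varphi(X)$ and $q_\ell=b_i^{(\ell)}/\varphi(Y)$. Since $\gamma x_i^{(\ell)}=Xq_{\ell-1}^n$ and $\gamma u_i^{(\ell)}=Yp_\ell^n$, the balances say that $\sum_iI_i\leq Mh(X)$ and $\sum_iJ_i\leq Mh(Y)$. Summing the inequality of the lemma over $i$, we get
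\begin{equation}\label{eq:overhead}
\frac MN\geq\frac{s^{n-1}-\frac{n-1}ks^n}{s^{n-1}h(X)+h(Y)}\qquad\text{for all }s\in(0,1].
\end{equation}

If $h(X)\geq1/k$, take $s=\frac kn(1-h(X))$. The numerator minus the denominator is then $s^n/k-h(Y)=-\Delta(X,Y)/k>0$. If $h(X)<1/k$, take $s=1$. The numerator is then $2/k$, and the denominator is at most $2h(X)<2/k$. In both cases, the right-hand side of (\ref{eq:overhead}) exceeds $1$ and does not depend on $\bm A$.
\end{IEEEproof}

\subsection{A Lower Bound for the Standard Chain}

For the lower bound, we form the two balances along a stalled decoding front and link them at the counter nodes.

\begin{theorem}\label{th:lower}
Let $k\geq3$ and $0<\beta\leq1$, and let $\epsilon\in(0,1]$ satisfy $\epsilon<\elow$. For all sufficiently large $w$, decoding of the standard chain succeeds for every $N$. Hence $\elow\leq\ec$.
\end{theorem}

\begin{IEEEproof}
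Every finite chain is dominated by the one-sided chain, which has flows at all positions $i\geq1$ and has $x_i=u_i=0$ for $i\leq0$. The DE of this chain is nonincreasing in $\ell$ and nondecreasing in the position. It converges to a fixed-point, which we write without superscripts. As $c\to\infty$, $(X_c,Y_c)$ increases to a fixed-point $(X,Y)$ of the uncoupled system. If $X=0$, decoding succeeds.

Suppose that $X>0$, so that $\epsilon(X)=\epsilon$ and $Y=Y(X)$. For $i\geq1$, we have $b_i=(x_i/\epsilon)^{1/n}$ and $a_i=u_i^{1/n}$. Exchanging sums, and bounding upper Riemann sums from below by integrals, gives
\begin{align}
\sum_{c\geq1}\varphi(Y_c)(X_c-X_{c-1})&=\gamma\sum_{i\geq1}b_i(x_i-x_{i-1})\geq\frac nkX\varphi(Y),\label{eq:bal1}\\
\sum_{c\geq1}\varphi(X_c)(Y_c-Y_{c-1})&=\gamma\sum_{i\geq1}a_i(u_i-u_{i-1})\geq\frac nkY\varphi(X),\label{eq:bal2}
\end{align}
where $X_c=Y_c=0$ for $c\leq0$.

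Define $y(z)=Y_c$ for $X_{c-1}<z\leq X_c$. By (\ref{eq:bal1}),
\[
\int_0^X\e^{-y(z)}\diff z\leq\frac Xk\,(1+n\e^{-Y}).
\]
Summation by parts, (\ref{eq:bal2}), and the bound $Y_c-Y_{c-1}\leq\gamma/w$ give
\[
\int_0^Xy(z)\diff\varphi(z)=Y\varphi(X)-\sum_{c\geq1}\varphi(X_{c-1})(Y_c-Y_{c-1})
\leq\varphi(X)\Big(\frac Yk+\frac\gamma w\Big).
\]
Jensen's inequality for the probability measure $\diff\varphi(z)/\varphi(X)$ on $[0,X]$, together with (\ref{eq:id}), now yields
\[
\int_0^X\e^{-y(z)}\diff z=\int_0^X\e^{z-y(z)}\diff\varphi(z)
\geq\varphi(X)\exp\Big(Xh(X)-\frac Yk-\frac\gamma w\Big).
\]
Comparing the two bounds on this integral gives $\Lambda(X,Y)\leq\gamma/w$.

Since $\epsilon<\elow$, the function $\Lambda(X,Y(X))$ is positive on the compact set $\{X>0\mid\epsilon(X)=\epsilon\}$. For large $w$, this is a contradiction. Thus $\ec\geq\min\{1,\elow\}$, and the last claim follows from $\ec\leq\eup<1$.
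\end{IEEEproof}

\subsection{Asymptotic Tightness of the Upper Bound}

For small $\beta$, we construct a moving front directly. The constants are not optimized.

\begin{lemma}\label{lem:front}
If $w\geq n$ and $\chi(\gamma\epsilon)^n\leq\e^{-17}\beta$, then decoding of the standard chain succeeds for every $N$.
\end{lemma}

\begin{IEEEproof}
Let $T=\gamma\epsilon$. Since $\chi(k)^n\geq(n/k)^n>1/\e$, we have $T\leq k$, and so $T\leq(n+3)\chi(T)$ by (\ref{eq:elem}). Define the nondecreasing functions
\[
E(y)=\min\{1,\e^{ny}\},\qquad R(y)=\int_{-\infty}^yE(z)\diff z,\qquad
F(y)=\int_{-\infty}^{y+1}\varphi(TR(z))\diff z .
\]
We have $R(y)=\e^{ny}/n$ for $y\leq0$ and $R(y)=y+1/n$ for $y\geq0$. Using $t\leq\e^{t-1}$, it follows that
\begin{equation}\label{eq:R}
R(y+1)\leq\e^{y+1/n}\qquad\text{for all }y.
\end{equation}

Let $y\leq3/n$ and $\rho=R(y+1)\leq\e^{4/n}$. By the concavity of $\varphi$, the part of $F(y)$ with $z\geq0$ is at most
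\[
\int_0^\rho\varphi(Tv)\diff v\leq\rho\max\{1,\rho\}\chi(T)\leq\chi(T)\e^{y+5/n}.
\]
Since $\varphi(t)\leq t$, the part with $z<0$ is at most $T\e^{y+1}/n^2\leq(7/n)\chi(T)\e^y$. Hence,
\begin{equation}\label{eq:F}
F(y)\leq\chi(T)\,\e^{y+12/n}\qquad\text{for }y\leq3/n .
\end{equation}

Extend $x_i$ and $u_i$ by zero outside $\{1,\dots,N\}$, and write $y_i=i/w-\ell/n$. We prove by induction on $\ell$ that $x_i^{(\ell)}\leq\epsilon E(y_i)$ for all $i$, which implies the lemma. The case $\ell=0$ is clear.

Assume the bound for $\ell$. Comparing sums with integrals and using $1/w\leq1/n$, we get $X_c^{(\ell)}\leq TR(y_c+1/n)$, and then $a_i^{(\ell)}\leq F(y_i+1/n)$. By (\ref{eq:F}), $u_i^{(\ell)}\leq\chi(T)^n\e^{ny_i+13}$ whenever $y_i\leq2/n$. For $y_c\leq2/n$, it follows that
\[
Y_c^{(\ell)}\leq\frac\gamma n\,\chi(T)^n\e^{ny_c+14}\leq\frac kn\,\e^{ny_c-3}\leq\e^{ny_c-2}.
\]
Thus $\varphi(Y_c^{(\ell)})\leq E(y_c-2/n)$ for every $c$. By (\ref{eq:R}), $b_i^{(\ell)}\leq R(y_i+1-2/n)\leq\e^{y_i-1/n}$. Since also $b_i^{(\ell)}\leq1$, we conclude that $x_i^{(\ell+1)}\leq\epsilon E(y_i-1/n)$.
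\end{IEEEproof}

\begin{theorem}\label{th:tight}
Let $k\geq3$, $0<\beta<1$, and $\delta=1/k+1/\ln(1/\beta)$. For all $N$ and all $w\geq k-1$,
\[
\ec_{\rm BP}(N,w)\geq\e^{-34\delta}\,\eup,\qquad\text{while}\qquad\eup\leq6\delta\,\earea .
\]
In particular, (\ref{eq:tight}) holds. As $k\to\infty$ and $\beta\to0$, we have $\ec/\eup\to1$ and $\eopt/\earea\to0$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:basic} and (\ref{eq:elem}), $\beta>\chi(\hat X)^n\geq\e^{-2n/\hat X}$. Also, $\hat Y>n$ gives $-n\ln\varphi(\hat Y)\leq n/(\e^n-1)<1/k$. Therefore,
\begin{equation}\label{eq:est}
\hat X\leq\frac{2n}{\ln(1/\beta)},\qquad
\eup\leq\epsilon(\hat X)\leq\e^{1/k}\,\frac{\hat X}\gamma .
\end{equation}

Define $T<\hat X$ by $\chi(T)=\e^{-17/n}\chi(\hat X)$. By Lemma~\ref{lem:front}, decoding succeeds at $\epsilon=T/\gamma$. By (\ref{eq:id}) and (\ref{eq:elem}), $\diff\ln\chi/\diff\ln X\geq1/(\hat X+1)$ on $(0,\hat X]$, so $\ln(\hat X/T)\leq17(\hat X+1)/n$. With (\ref{eq:est}), this gives
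\[
\ln\frac{\eup}{T/\gamma}\leq\frac1k+\frac{17}n+\frac{34}{\ln(1/\beta)}\leq34\delta,
\]
which is the first claim.

If $\earea=1$, then (\ref{eq:est}) and $\gamma\geq k$ give $\eup\leq3\delta$. Otherwise, take the point $X^*>\hat X$ of (\ref{eq:Xstar}). Since $K(X,Y(X))$ is increasing, (\ref{eq:Klow}) and (\ref{eq:elem}) give
\[
\gamma\earea\geq X^*\geq k\,K(\hat X,\hat Y)\geq0.8856\,k\sigma\chi(\hat X)\geq\frac{k\hat X}{2(\hat X+2)} .
\]
By (\ref{eq:est}), $\eup/\earea\leq2\e^{1/3}(\hat X+2)/k\leq4\e^{1/3}\delta<6\delta$.
\end{IEEEproof}

We can also optimize the left-degree.

\begin{corollary}
Let $c_*=\sup_{T>0}\{-T\ln\chi(T)\}\approx1.144$. As $\beta\to0$, both $\sup_{k\geq3}\ec$ and $\sup_{k\geq3}\eopt$ equal $(c_*+o(1))\,\beta/\ln(1/\beta)$.
\end{corollary}

\begin{IEEEproof}
Lemma~\ref{lem:basic} gives $-k\ln\chi(\hat X)>\ln(1/\beta)$. By (\ref{eq:est}),
\[
\eup\leq\e^{1/k}\big(-\hat X\ln\chi(\hat X)\big)\frac\beta{\ln(1/\beta)} .
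\]
Fix $k_0$. For $k\geq k_0$, the factor multiplying $\beta/\ln(1/\beta)$ is at most $\e^{1/k_0}c_*$. For $k<k_0$, it tends to $0$, because $\hat X\to0$. Letting $k_0\to\infty$ proves the upper bound.

For the lower bound, fix $T$ and take the least $n\geq2$ with $\chi(T)^n\leq\e^{-17}\beta$. Lemma~\ref{lem:front} gives $\ec\geq T\beta/k=(-T\ln\chi(T)+o(1))\,\beta/\ln(1/\beta)$.
\end{IEEEproof}

\section{Numerical Results}

Table~\ref{tab:num} compares the two new thresholds with the uncoupled BP threshold $\epsilon_{\rm BP}$ and the area threshold. The entries are rounded numerical evaluations and play no role in the proofs. At $\beta=0.9$, the two bounds locate the coupled threshold to about one percent. For $k=6$, for example, it lies between $0.802$ and $0.810$, against an area threshold of $0.977$. The bounds are further apart at the smaller values of $\beta$.

\begin{table}[h]
\centering
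\caption{Thresholds of single-layer CBs. Both $\ec$ and $\eopt$ lie in $[\elow,\eup]$.}
\label{tab:num}
\begin{tabular}{cc|cccc}
\hline
$k$&$\beta$&$\epsilon_{\rm BP}$&$\elow$&$\eup$&$\earea$\\
\hline
3&0.1&0.0133&0.0140&0.0163&0.0182\\
3&0.5&0.190&0.217&0.234&0.247\\
3&0.9&0.552&0.681&0.687&0.701\\
6&0.1&0.0159&0.0203&0.0290&0.0531\\
6&0.5&0.148&0.241&0.295&0.432\\
6&0.9&0.368&0.802&0.810&0.977\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Future Work}

Rosnes and Graell i Amat \cite{ros15} attributed the gap to the different update rules in odd and even iterations, and the proof of Theorem~\ref{th:upper} makes this precise. The area threshold comes from merging two iterations into one map, which leaves a single area balance. A coupled graph must satisfy one balance for each parity, and by Lemma~\ref{lem:path} the two cannot both hold beyond $\hat X$ when the overhead vanishes. It follows that the modified recursion of \cite{ros15}, which omits two of the four averages and saturates to $\earea$, cannot be matched by coupling matrices of vanishing overhead. The assumption $k\geq3$ is needed. For $k=2$, the function $g$ is concave and the uncoupled BP threshold already equals $\earea$.

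For fixed $k$ and $\beta$, we have bounded $\ec$ and $\eopt$ but not determined them, and we do not know whether $\eopt=\eup$. The upper bound uses both the independence of the edge positions and the limit on the column sums. Protograph couplings, ensembles with unequally loaded counters, and CBs with several layers would need a separate analysis.

\end{document}
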